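# Sharp realization theorem for convex displacement functions of firmly nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, which nonnegative convex functions $g$ on a Hilbert space have the form $\|x-Tx\|$ with $T$ nonexpansive: $g$ must be Lipschitz, and must have infimum zero or be nonincreasing in some nonzero direction. For such a $g$ with Lipschitz constant $L$, we construct a proximal mapping whose displacement is convex and lies between $g/\sqrt{1+L^2}$ and $g$. In dimension at least two, this factor is optimal for every $L>0$, even among all firmly nonexpansive mappings. We also characterize the continuous convex functions vanishing at the origin whose normalized split feasibility residuals are all exact displacements. As an application, we find a convex displacement on $\ell_2$ such that every firmly nonexpansive mapping with comparable displacement has iterates that diverge in norm from an open dense set of initial points.

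**MSC:** 47H09; 47H05; 90C25

**Keywords:** convex displacement; firmly nonexpansive mapping; proximal mapping; split feasibility problem; strong convergence

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets and $A$ is a bounded linear operator. Byrne's CQ algorithm [2] solves it by minimizing $\frac12\|(I-P_Q)Ax\|^2$ over $C$. Tang and Chang [3] replaced $P_Q$ by firmly nonexpansive mappings $T$ for which the displacement

$$D_T(x):=\|x-Tx\| \tag{1.1}$$

is a convex function. They built a two-step anchored algorithm on the functions $\frac12D_T(Ax)^2$. Convexity conditions on $D_T$ also occur in metric fixed point theory [4].

Projections and affine mappings have convex displacement, but it is not clear how much further the hypothesis reaches. This raises the following question.

*Which convex functions are displacements of firmly nonexpansive mappings?*

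For a proximal mapping $T$ we have $I-T=\nabla\psi$ with $\psi$ convex, so the question leads to the eikonal equation $\|\nabla\psi\|=g$. Uniqueness for this equation is well understood. Boulmezaoud, Cieutat and Daniilidis [5] and Pérez-Aros, Salas and Vilches [6] showed that a convex function bounded from below is determined, up to a constant, by its slope. Daniilidis, Salas and Tapia-García [7] treated smooth functions unbounded from below by prescribing a direction at infinity.

For existence, the classical tool is the equation $u''=\nabla(\frac12g^2)(u)$. Barbu [8] and Brézis [9] used such equations to define the square root of a maximal monotone operator having a zero, and the link with the eikonal equation is developed in [5]. Recently, Boulmezaoud, Daniilidis and Lê [10] proved that a continuous function which is bounded from below and has convex slope is convex and of class $C^1$. They also observed that a gradient can be less regular than its norm. Our question is more demanding in two ways: a proximal mapping requires a nonexpansive gradient, while a negative answer must also exclude mappings that are not gradients.

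In this article we answer the question up to constant factors, and we find the best factor (Theorems 3.2 and 3.3). The construction rests on an exact result (Theorem 3.1). When $g$ has a zero, that result uses the square root of [8, 9], and the additional point is that the root is firmly nonexpansive. We also treat functions without zeros. Theorem 3.4 shows that, among convex functions vanishing at the origin, the hypothesis of Theorem 3.1 describes exactly those which remain displacements when split residuals are formed. We do not characterize the exact displacements that lack this stability.

Finally, we ask whether convexity of $D_T$ makes the anchors in [3] unnecessary. Weak convergence without strong convergence is known for particular firmly nonexpansive mappings [11, 12], proximal mappings [13], alternating projections [14] and second order equations [15]. Theorem 3.5 shows that this behavior can be forced by the order of magnitude of a convex displacement alone.

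## 2 Preliminaries and lemmas

All spaces are real Hilbert spaces, and all mappings are defined on the whole space. We write $d_K$ for the distance to a nonempty set $K$. A mapping $T$ is *firmly nonexpansive* if

$$\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle,\quad \forall x,y.$$

It is *proximal* if $T=(I+\partial\varphi)^{-1}$ for a proper lower semicontinuous convex function $\varphi$. A convex function is *1-smooth* if it is Fréchet differentiable with 1-Lipschitz gradient. For a function $g$ we define the cone

$$\mathcal R(g):=\{v: g(x-tv)\le g(x),\ \forall x,\ \forall t\ge0\}.$$

**Lemma 2.1** *The following statements hold.*

(i) [16] *$T$ is firmly nonexpansive if and only if $I-T$ is. The gradient of a 1-smooth convex function is firmly nonexpansive.*

(ii) [16] *$T$ is proximal if and only if $I-T$ is the gradient of a 1-smooth convex function.*

(iii) [16] *If $K$ is nonempty, closed and convex, and $A$ is linear with $\|A\|\le1$, then $x\mapsto\frac12d_K(Ax)^2$ is convex and 1-smooth.*

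(iv) [17] *If $T$ is nonexpansive, then the closure of the range of $I-T$ has a unique element $v_T$ of least norm, and $T^nx/n\to-v_T$ for every $x$.*

(v) [7, Theorem 3.1] *Two 1-smooth convex functions differ by a constant if their gradients have the same norm at every point and the closures of their gradient ranges have the same element of least norm.*

**Lemma 2.2** *Let $T$ be nonexpansive, and let $h$ be a continuous convex function which is bounded above on each orbit $\{T^nx\}$. Then $v_T\in\mathcal R(h)$.*

*Proof* For $n>t\ge0$ we have

$$h\Big(\big(1-\tfrac tn\big)x+\tfrac tnT^nx\Big)\le\big(1-\tfrac tn\big)h(x)+\tfrac tnh(T^nx).$$

Let $n\to\infty$ and use Lemma 2.1(iv). □

**Lemma 2.3** *Let $V$ be convex and 1-smooth. If $u_1,u_2$ solve $u''=\nabla V(u)$ on $[0,S]$ and $u_1(0)=u_2(0)$, then*

$$\|u_1'(0)-u_2'(0)\|\le\|u_1(S)-u_2(S)\|/S.$$

*Proof* The difference $w=u_1-u_2$ satisfies $\langle w,w''\rangle\ge0$. For $r=(\varepsilon+\|w\|^2)^{1/2}$ with $\varepsilon>0$,

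$$r''=\frac{\|w'\|^2+\langle w,w''\rangle}{r}-\frac{\langle w,w'\rangle^2}{r^3}\ge0.$$

Hence $\|w\|$ is convex. Since $w(0)=0$, the quotient $\|w(t)\|/t$ is nondecreasing. □

**Lemma 2.4** *Let $V\ge0$ be convex and 1-smooth, and let $v\in\mathcal R(V)$ satisfy $\frac12\|v\|^2=\inf V$. Put $W=V-\inf V$. For $S\ge1$, let $u_{S,x}$ minimize*

$$J_S(u)=\int_0^S\Big(\tfrac12\|u'+v\|^2+W(u)\Big)dt$$

*over $u\in W^{1,2}(0,S;H)$ with $u(0)=x$, and put $F_Sx=-u_{S,x}'(0)$. Then, for all $x,y\in H$ and $t\in[0,S]$:*

(i) *$F_S$ is the gradient of a 1-smooth convex function, and $\|u_{S,x}(t)-u_{S,y}(t)\|\le\|x-y\|$;*

(ii) *$\|u_{S,x}'(t)+v\|^2\le2W(x)$;*

(iii) *$\|F_Sx\|^2\to2V(x)$ as $S\to\infty$.*

*Proof* On the admissible affine subspace, $J_S$ is continuous, strictly convex and coercive. So it has a unique minimizer $u=u_{S,x}$. The Euler–Lagrange equation shows that $u\in C^2$ and

$$u''=\nabla V(u),\qquad u'(S)=-v. \tag{2.1}$$

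(i) Let $w=u_{S,x}-u_{S,y}$. Lemma 2.1(i) gives $\langle w,w''\rangle\ge\|w''\|^2$, so

$$\frac d{dt}\big(\langle w,w'\rangle+\|w'\|^2\big)=\|w'\|^2+\langle w,w''\rangle+2\langle w',w''\rangle\ge\|w'+w''\|^2\ge0.$$

Since $w'(S)=0$, we obtain $\langle w,w'\rangle+\|w'\|^2\le0$ on $[0,S]$. Thus $\|w\|$ is nonincreasing. At $t=0$, the same inequality says that $F_S$ is firmly nonexpansive.

By convexity and (2.1),

$$J_S(u_{S,y})-J_S(u)\ge-\int_0^S\big(\langle u'+v,w'\rangle+\langle u'',w\rangle\big)dt=\langle F_Sx-v,y-x\rangle.$$

So $F_Sx$ is a subgradient at $x$ of $\Psi_S(x):=J_S(u_{S,x})+\langle v,x\rangle$, for every $x$. Hence $\Psi_S$ is convex, and

$$0\le\Psi_S(y)-\Psi_S(x)-\langle F_Sx,y-x\rangle\le\langle F_Sy-F_Sx,y-x\rangle\le\|y-x\|^2. \tag{2.2}$$

This proves that $\nabla\Psi_S=F_S$.

(ii) Since $v\in\mathcal R(V)$, we have $\langle\nabla V(z),v\rangle\ge0$ for all $z$. For $0<h<S$, monotonicity of $\nabla V$ shows that $t\mapsto\|u(t+h)-u(t)\|^2$ is convex. Dividing by $h^2$ and letting $h\to0$, we see that $\|u'\|^2$ is convex. Its derivative at $S$ is $-2\langle v,\nabla V(u(S))\rangle\le0$, so it is nonincreasing.

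By (2.1), the quantity $\|u'\|^2-2W(u)$ is constant, that is,

$$\|u'(t)\|^2-\|v\|^2=2W(u(t))-2W(u(S)). \tag{2.3}$$

Therefore $W(u(t))$ is nonincreasing as well. Moreover, $\langle u',v\rangle$ is nondecreasing and equals $-\|v\|^2$ at $S$. Consequently,

$$\|u'(t)+v\|^2\le\|u'(t)\|^2-\|v\|^2\le2W(u(t))\le2W(x).$$

(iii) Compare $u$ with the path $t\mapsto x+\min\{t,1\}(y-x)-tv$. Since $W$ is convex and $v\in\mathcal R(W)$, we get

$$S\,W(u(S))\le J_S(u)\le\tfrac12\|x-y\|^2+W(x)+S\,W(y).$$

As $y$ is arbitrary and $\inf W=0$, it follows that $W(u_{S,x}(S))\to0$. Now take $t=0$ in (2.3). □

The next lemma supplies the obstruction to exact realization. If the norm of a monotone planar mapping is nearly independent of one coordinate, then, in a suitable limit, the corresponding component is constant.

**Lemma 2.5** *Let $a,b:\mathbb R\to[0,\infty)$, and let $F_k:\mathbb R^2\to\mathbb R^2$ be monotone nonexpansive mappings such that*

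$$a(s)\le\liminf_{k\to\infty}\|F_k(s,t)\|\le\limsup_{k\to\infty}\|F_k(s,t)\|\le b(s),\quad\forall(s,t).$$

*Then there are $\mu\in\mathbb R$ and a nondecreasing 1-Lipschitz function $f:\mathbb R\to\mathbb R$ with $a\le(f^2+\mu^2)^{1/2}\le b$.*

*Proof* By the Arzelà–Ascoli theorem, a subsequence converges pointwise to a monotone nonexpansive mapping $F=(F^1,F^2)$ with $a(s)\le\|F(s,t)\|\le b(s)$. The function $F^2(0,\cdot)$ is nondecreasing and bounded, so it has a limit $\mu$ at $+\infty$.

A subsequence of the translates $F(s,t+n)$ converges to a monotone nonexpansive mapping $\Phi$. It satisfies the same bounds, and $\Phi^2(0,t)=\mu$ for all $t$. Monotonicity at the points $(s,0)$ and $(0,t)$ gives

$$t\big(\Phi^2(s,0)-\mu\big)\le s\big(\Phi^1(s,0)-\Phi^1(0,t)\big),\quad\forall t\in\mathbb R.$$

The right side is bounded in $t$, so $\Phi^2(s,0)=\mu$. Take $f=\Phi^1(\cdot,0)$. □

## 3 Main results

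We begin with exact realization.

**Theorem 3.1** *Let $g:H\to[0,\infty)$ be such that $V=\frac12g^2$ is convex and 1-smooth. Then $T\mapsto v_T$ is a bijection from the set of proximal mappings with $D_T=g$ onto*

$$\{v\in\mathcal R(g):\|v\|=\inf g\}.$$

*In particular, if $\inf g=0$, then exactly one proximal mapping has displacement $g$.*

*Proof* If $D_T=g$, then $\|v_T\|=\inf g$ and $V$ is nonincreasing along orbits. Lemma 2.2 gives $v_T\in\mathcal R(V)=\mathcal R(g)$. Injectivity follows from Lemma 2.1(ii) and (v).

To prove surjectivity, fix $v\in\mathcal R(g)$ with $\|v\|=\inf g$, and use the notation of Lemma 2.4. Parts (i) and (ii) of that lemma give, for $S'\ge S\ge1$ and all $x,y$,

$$\|u_{S',x}(S)-(y-Sv)\|\le\|x-y\|+S\sqrt{2W(y)}.$$

Applying this estimate with the horizons $S$ and $S'$, and then Lemma 2.3, we obtain

$$\|F_Sx-F_{S'}x\|\le\frac{2\|x-y\|}{S}+2\sqrt{2W(y)}.$$

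Since $\inf W=0$, the limit $Fx=\lim_{S\to\infty}F_Sx$ exists in norm. The mapping $F$ is firmly nonexpansive, and $\|Fx\|=g(x)$ by Lemma 2.4(iii).

By dominated convergence, the convex functions

$$\Psi_S(x)-\Psi_S(0)=\int_0^1\langle F_S(\theta x),x\rangle\,d\theta$$

converge pointwise to a convex function $\psi$. Passing to the limit in (2.2) gives $\nabla\psi=F$. Thus $T=I-F$ is proximal and $D_T=g$.

Finally, Lemma 2.4(ii) gives $\|Fx-v\|^2\le2W(x)$. So $v$ lies in the closure of the range of $F$. Since $\|v\|=\inf_x\|Fx\|$, we have $v=v_T$. □

In particular, if $\|A\|\le1$ and the range of $A$ meets the closed convex set $Q$, then $d_Q(Ax)$ is the displacement of a unique proximal mapping. For $Q=\{0\}$ this mapping is $I-(A^*A)^{1/2}$.

We now answer the question of the introduction up to constant factors.

**Theorem 3.2** *For a convex function $g:H\to[0,\infty)$, the following statements are equivalent.*

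(i) *There are a nonexpansive mapping $T$ and $c\in(0,1]$ with $cg\le D_T\le g/c$.*

(ii) *$g$ is Lipschitz, and either $\inf g=0$ or $\mathcal R(g)\ne\{0\}$.*

*If (ii) holds and $g$ is $L$-Lipschitz, then there is a proximal mapping $T$ such that $D_T$ is convex and*

$$\frac{g}{\sqrt{1+L^2}}\le D_T\le g. \tag{3.1}$$

*Proof* (i) ⇒ (ii): We have $g(x)\le(\|T0\|+2\|x\|)/c$. For $0<\theta<1$, convexity gives

$$g(y)\le(1-\theta)g(x)+\theta g\big(x+(y-x)/\theta\big).$$

Letting $\theta\to0$, we get $g(y)\le g(x)+2\|y-x\|/c$. Since $g(T^nx)\le D_T(x)/c$, Lemma 2.2 yields $v_T\in\mathcal R(g)$. Also $\|v_T\|=\inf D_T\ge c\inf g$, and (ii) follows.

(ii) ⇒ (3.1): Let $K\subset H\times\mathbb R$ be the epigraph of $g$, and put

$$\tilde g(x)=d_K(x,0)=\inf_{y\in H}\big(\|x-y\|^2+g(y)^2\big)^{1/2}.$$

Then $\tilde g$ is convex, $\inf\tilde g=\inf g$, and $\mathcal R(g)\subset\mathcal R(\tilde g)$. By (ii), the cone $\mathcal R(\tilde g)$ contains a vector of norm $\inf\tilde g$. Lemma 2.1(iii) and Theorem 3.1 provide a proximal mapping with displacement $\tilde g$.

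Taking $y=x$ shows that $\tilde g\le g$. On the other hand, for every $y$,

$$g(x)\le g(y)+L\|x-y\|\le\sqrt{1+L^2}\,\big(\|x-y\|^2+g(y)^2\big)^{1/2}.$$

This proves (3.1), which implies (i). □

On the real line, every 1-Lipschitz convex $g\ge0$ with a zero $x_0$ is an exact displacement: take $x-Tx=\operatorname{sgn}(x-x_0)g(x)$. In the plane, the loss in (3.1) is already unavoidable. The extremal function is the larger of the distances to the tangent unit discs centered at $(\pm1,0)$.

**Theorem 3.3** *Let $H=\mathbb R^2\oplus H'$, where $H'$ may be trivial, and define*

$$g_0(s,t,z)=\sqrt{(1+|s|)^2+t^2}-1.$$

*Let $L,c>0$. If a monotone nonexpansive mapping $F$ satisfies $cLg_0\le\|F(\cdot)\|\le Lg_0$, then $c\le1/\sqrt{1+L^2}$.*

*Hence, for the $L$-Lipschitz convex function $g=Lg_0$, no firmly nonexpansive mapping satisfies (3.1) with a larger constant on the left. Moreover, no positive multiple of $g_0$ is the displacement of a nonexpansive mapping.*

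*Proof* The mapping $F$ vanishes on $H'$. By monotonicity, $\langle Fx,x-z\rangle\ge0$ for all $z\in H'$, so $Fx\in\mathbb R^2$ for every $x$. We may therefore assume that $H=\mathbb R^2$.

Put $\rho_k=1/(2k^2)$ and

$$F_k(s,t)=\rho_k^{-1}F\big(\rho_ks,\ k^{-1}+\rho_kt\big).$$

These mappings are monotone and nonexpansive. For fixed $(s,t)$,

$$g_0\big(\rho_ks,\ k^{-1}+\rho_kt\big)=\rho_k(1+|s|)+o(\rho_k).$$

Lemma 2.5 provides $\mu$ and a nondecreasing 1-Lipschitz function $f$ with

$$cL(1+|s|)\le\big(f(s)^2+\mu^2\big)^{1/2}\le L(1+|s|),\quad\forall s\in\mathbb R.$$

Replacing $f(s)$ by $-f(-s)$ if necessary, we may assume that $f(0)\le0$. Then $f(0)\le f(L^2)\le L^2$, and therefore

$$c^2L^2(1+L^2)^2\le f(L^2)^2+\mu^2\le f(0)^2+\mu^2+L^4\le L^2(1+L^2).$$

This is the required bound. The last two assertions follow by taking $F=I-T$ when $T$ is firmly nonexpansive, and $F=\frac12(I-T)$ with $c=1$ when $T$ is nonexpansive. □

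In a split problem, a displacement is composed with a linear operator and combined with another residual. The next theorem determines when the outcome is always a displacement again.

**Theorem 3.4** *Let $g:H\to[0,\infty)$ be continuous and convex, with $g(0)=0$. The following statements are equivalent.*

(i) *$V=\frac12g^2$ is 1-smooth.*

(ii) *There is a closed convex set $K\subset H\times\mathbb R$ with $g(x)=d_K(x,0)$ for all $x$.*

(iii) *Whenever $A:H_1\to H$ and $B:H_1\to H_2$ are linear with $\|Ax\|^2+\|Bx\|^2\le\|x\|^2$, and $Q\subset H_2$ is closed and convex with $0\in Q$, the function*

$$G(x)=\big(g(Ax)^2+d_Q(Bx)^2\big)^{1/2}$$

*is the displacement of a proximal mapping on $H_1$.*

(iv) *Every such $G$ with $H_1=\mathbb R^2$, $H_2=\mathbb R$ and $Q=\{0\}$ is the displacement of a firmly nonexpansive mapping.*

*Proof* (ii) ⇒ (i) is Lemma 2.1(iii). If (ii) holds, then $G(x)=d_{K\times Q}((Ax,0),Bx)$ and $G(0)=0$, so Lemma 2.1(iii) and Theorem 3.1 give (iii). Clearly (iii) ⇒ (iv).

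By the descent lemma, (i) implies

$$V(z)\le V(x)+\langle p,z-x\rangle+\tfrac12\|z-x\|^2,\quad\forall x,z\in H,\ \forall p\in\partial V(x). \tag{3.2}$$

It remains to prove that (iv) ⇒ (3.2) ⇒ (ii).

(iv) ⇒ (3.2): Fix $x$, $p\in\partial V(x)$ and a unit vector $h$. On $H\times\mathbb R$ put

$$\Gamma(y,r)=(g(y)^2+r^2)^{1/2},\qquad \xi=(x,-\langle p,h\rangle),\qquad e=(h,1)/\sqrt2.$$

The subgradient inequality shows that

$$\phi(s):=\tfrac12\Gamma(\xi+se)^2=V\Big(x+\frac{s}{\sqrt2}h\Big)+\frac12\Big(\frac s{\sqrt2}-\langle p,h\rangle\Big)^2\ge\phi(0)+\frac{s^2}4. \tag{3.3}$$

The linear operators

$$M_k(s,t)=\frac{se+t\xi/k}{1+\|\xi\|/k}$$

have norm at most one. By (iv) and Lemma 2.1(i), there are firmly nonexpansive mappings $F_k$ on $\mathbb R^2$ with $\|F_k(\cdot)\|=\Gamma\circ M_k$. Since $\|F_k(s,t+k)\|\to\Gamma(\xi+se)$, Lemma 2.5 gives $2\phi=f^2+\mu^2$ with $f$ nondecreasing and 1-Lipschitz.

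By (3.3), $|f|$ tends to infinity at both ends of the line, so $f$ has a zero. This zero minimizes $\phi$, and (3.3) forces it to be $0$. Hence $\phi(s)\le\phi(0)+s^2/2$. With $s=\sqrt2\,\sigma$, this reads

$$V(x+\sigma h)\le V(x)+\sigma\langle p,h\rangle+\sigma^2/2,$$

which is (3.2).

(3.2) ⇒ (ii): Define

$$K=\big\{(y,\tau):\tau\ge0,\ g(z)\le(\|z-y\|^2+\tau^2)^{1/2},\ \forall z\in H\big\}.$$

Given $x$, choose $p\in\partial V(x)$ and put $y=x-p$. Then (3.2) becomes

$$g(z)^2\le\|z-y\|^2+g(x)^2-\|p\|^2,\quad\forall z\in H.$$

Taking $z=y$ shows that $\tau=(g(x)^2-\|p\|^2)^{1/2}$ is well defined. The point $(y,\tau)$ belongs to $K$, and its distance from $(x,0)$ is $g(x)$. By the definition of $K$, no point of $K$ is closer. Thus $d_K(x,0)=g(x)$.

Finally, $g$ is the supremum of its continuous affine minorants $\ell=\langle q,\cdot\rangle+\beta$. Each has $\|q\|\le1$, because $K$ is nonempty. For $\tau\ge0$,

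$$\inf_{w\in H}\Big((\|w\|^2+\tau^2)^{1/2}-\langle q,w\rangle\Big)=\tau\sqrt{1-\|q\|^2}.$$

So $K$ is defined by $\tau\ge0$ and the affine inequalities $\ell(y)\le\tau\sqrt{1-\|q\|^2}$. It is therefore closed and convex. □

**Remark** Lemma 2.1 of [3] states that convexity of $D_T$ makes $\frac12D_T(Ax)^2$ differentiable, with the Lipschitz gradient $A^*(I-T)A$. This requires further assumptions. On $\mathbb R$, the firmly nonexpansive mapping given by $x-Tx=\max\{0,x/2,x-1\}$ has convex displacement, but $\frac12D_T^2$ is not differentiable at $2$. When $T0=0$, Theorem 3.4 identifies the convex displacements for which a 1-Lipschitz gradient does exist.

For $A=I$, the stated formula for the gradient holds only for projections. Indeed, the formula and the descent lemma give $\frac12D_T(Tx)^2\le\frac12D_T(x)^2-\frac12\|x-Tx\|^2=0$, so $Tx$ is a fixed point. Firm nonexpansiveness gives $\langle x-Tx,z-Tx\rangle\le0$ for every fixed point $z$. Hence $T$ is the projection onto its fixed point set.

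We close with the application to strong convergence. The slowly turning sequence of unit vectors in the proof is a familiar device; compare [11, 14].

**Theorem 3.5** *There is a continuous convex function $g:\ell_2\to[0,\infty)$, vanishing only at $0$, with the following properties.*

(i) *$g$ is the displacement of a proximal mapping.*

(ii) *If $T$ is any firmly nonexpansive mapping with $cg\le D_T\le g/c$ for some $c\in(0,1]$, then the set of points $x$ for which $\{T^nx\}$ does not converge in norm is open and dense.*

*Proof* Let $\{e_i\}$ be the standard basis. List the vectors

$$\cos(\pi j/2^{i+1})e_i+\sin(\pi j/2^{i+1})e_{i+1},\qquad i\ge1,\quad 0\le j<2^i,$$

in the lexicographic order of $(i,j)$, as $u_1,u_2,\dots$. They are unit vectors with nonnegative coordinates, and $u_k\rightharpoonup0$. The numbers $\eta_k=\|u_{k+1}-u_k\|$ are square summable.

Let $C_k$ be the closed convex cone generated by $\{u_j:j\ge k\}$. These cones decrease, and their intersection is $\{0\}$. If $z=\sum_{j\ge k}a_ju_j$ is a finite sum with $a_j\ge0$, then $a_k\le\langle z,u_k\rangle\le\|z\|$ and $z+a_k(u_{k+1}-u_k)\in C_{k+1}$. By continuity, $d_{C_{k+1}}(z)\le\eta_k\|z\|$ on $C_k$. Applying this to $P_{C_k}z$, we get

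$$d_{C_{k+1}}(z)\le d_{C_k}(z)+\eta_k\|z\|,\quad\forall z\in\ell_2. \tag{3.4}$$

Starting from $\varepsilon_1=1/2$, define

$$N_k=\lceil4^k\varepsilon_k^{-2}\rceil,\qquad\theta_k=(2^kN_k)^{-1},\qquad\varepsilon_{k+1}=\theta_k^2/2.$$

Then $\varepsilon_{k+1}\le\varepsilon_k/2$, and $\{N_k\}$ is increasing. Put

$$g(x)=\Big(\sum_{k\ge1}\varepsilon_k^2\,d_{C_k}(x)^2\Big)^{1/2}.$$

This is the distance from $(\varepsilon_kx)_k$ to the product of the cones $C_k$ in $\ell_2(\ell_2)$. Since $\sum\varepsilon_k^2\le1$, Lemma 2.1(iii) and Theorem 3.1 give (i). Also, $g$ vanishes only at $0$, and

$$g(y)\le\theta_k^2\|y\|,\quad\forall y\in C_k. \tag{3.5}$$

Now let $T$ be as in (ii). Put $F=I-T$, $x_n=T^nx$ and $r=\|x\|$. The only fixed point of $T$ is $0$, so

$$\|x_{n+1}\|^2+\|Fx_n\|^2\le\|x_n\|^2.$$

Since $\|Fx_n\|$ is nonincreasing, we have $\|x_n\|\le r$ and $\|Fx_n\|\le r/\sqrt{n+1}$. It follows that

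$$d_{C_k}(x_{N_k})\le\frac{\|Fx_{N_k}\|}{c\,\varepsilon_k}\le\frac{2^{-k}r}{c}. \tag{3.6}$$

Write $\pi_k(z)=\|P_{C_k}z\|$. As $C_k$ is a closed convex cone,

$$\pi_k(z)=\max\{\langle z,w\rangle:w\in C_k,\ \|w\|\le1\},\qquad\|z\|^2=\pi_k(z)^2+d_{C_k}(z)^2.$$

Suppose that $r>0$. Take $w\in C_k$ with $\|w\|\le1$, and put $\lambda=r/\theta_k$. Monotonicity of $F$ at $x_n$ and $\lambda w$, together with (3.5), gives

$$\lambda\langle Fx_n,w\rangle\le r^2+c^{-1}\theta_k^2\lambda(r+\lambda).$$

Thus $\langle Fx_n,w\rangle\le3r\theta_k/c$, and so $\pi_k(x_{n+1})\ge\pi_k(x_n)-3r\theta_k/c$. We sum over at most $N_k$ steps and use $0\le\pi_k(x_n)\le r$. With $b_k=\pi_k(x_{N_k})^2$, this yields

$$b_k\ge\pi_k(x_n)^2-6\cdot2^{-k}r^2/c,\quad0\le n\le N_k. \tag{3.7}$$

On the other hand, (3.4) and (3.6) imply

$$\pi_{k+1}(x_{N_k})^2=\|x_{N_k}\|^2-d_{C_{k+1}}(x_{N_k})^2\ge b_k-r^2(2^{-k}/c+\eta_k)^2. \tag{3.8}$$

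Use (3.7) first at index $k$ with $n=0$. Then, for each $j\ge k$, combine (3.8) at index $j$ with (3.7) at index $j+1$ and $n=N_j$. Since $\|x_{N_j}\|^2\ge b_j$, we arrive at

$$\lim_{n\to\infty}\|T^nx\|^2\ge\pi_k(x)^2-\gamma_k\|x\|^2,\qquad\gamma_k=\sum_{j\ge k}\Big(\big(2^{-j}/c+\eta_j\big)^2+6\cdot2^{-j}/c\Big). \tag{3.9}$$

Here $\gamma_k$ does not depend on $x$, and $\gamma_k\to0$.

Given $y\in\ell_2$ and $\delta>0$, take $x=y+\delta u_k$. Then $\|x\|\le\|y\|+\delta$ and $\pi_k(x)\ge\delta+\langle y,u_k\rangle\to\delta$. So the right side of the inequality in (3.9) is positive for large $k$. Therefore the set

$$\{x:\lim_{n\to\infty}\|T^nx\|>0\}$$

is dense. It is open, because $x\mapsto\lim_n\|T^nx\|$ is 1-Lipschitz. A norm limit of an orbit must be the fixed point $0$, so this is exactly the set in (ii). The proof is complete. □

In the algorithm of [3], take $A=S=I$, $T_1=T_2=T$ and $\rho_n=2$, and set both anchor weights to zero. The iteration becomes $x_{n+1}=T^2x_n$. Theorem 3.5 therefore shows that convexity of the displacement does not allow both anchors to be removed, even when $T$ is proximal.
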